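# Grid-Amplified Noise in Quantized Zeroth-Order Optimization without Sample Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision zeroth-order (ZO) optimizer sees sampled losses only at the points of a codebook. Shu and Zhu showed that on-grid queries remove endpoint rounding and keep the usual sampling-noise term, provided every sampled loss is as smooth as the population loss. We determine how far this guarantee extends. Assume that the population loss is $L$-smooth with initial gap at most $D$, and that the sampled losses are $C^1$ with gradient variance at most $\sigma^2$. On a uniform grid of spacing $\Delta$ in $\mathbb R^d$, with $2K$ evaluations per sample, the minimax number of samples needed to find an $\epsilon$-stationary point is

$$\Theta\left(\Big(1+\frac dK\Big)\Big(1+\frac{L\Delta d}{\epsilon}\Big)\frac{LD\sigma^2}{\epsilon^4}\right).$$

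This holds for $L\Delta\sqrt d\lesssim\epsilon\lesssim\min\{\sigma,\sqrt{LD}\}$, when $d$ exceeds $LD/\epsilon^2$ by a logarithmic factor. The grid therefore creates an $\epsilon^{-5}$ regime, which neither unrestricted value queries nor on-grid gradient queries have. We also identify, up to constants, the sample smoothness that removes this regime. For unequal cell widths $h_i$, none of which dominates their sum, the cost is determined up to one logarithm by $\sum_i h_i$ and $\sum_i\sqrt{h_i}$.

## 1 Introduction

Forward-only fine-tuning replaces backpropagation by loss differences [2], and quantized variants evaluate those losses at low-precision weights [3]. Shu and Zhu [1] studied where such evaluations should be placed. Their method, CAQ-ZO, moves every coordinate by one level of a companding quantizer, so the engine never rounds a query. In their bounds, sampling noise then contributes $(1+d/K)\sigma^2$, as it does without quantization. This suggests that a grid limits the attainable accuracy but does not change the amount of data needed to reach it.

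Their analysis assumes that almost every sampled loss has the smoothness constant of the population loss. Averaging over data can make a loss much smoother than its samples, so this is a substantial restriction. In continuous space it can be dropped, because random perturbations satisfy a dimension-free Poincaré inequality. The question is whether it can also be dropped on a grid, perhaps with a better stencil.

We show that it can be dropped down to accuracy $\epsilon\asymp L\Delta d$ and, in high dimension, no further. A noise field can have small gradient variance everywhere and still agree, on every codeword, with a field whose gradient variance is far larger. No query geometry can distinguish the two. The resulting lower bound exceeds the $d\epsilon^{-4}$ rate recently shown to be optimal for unrestricted queries [9, 10], by a factor of up to $\sqrt d$.

**Contributions.** First, we construct this noise field for scalar codebooks with locally separated levels (Theorem 1). Second, we show that without sample smoothness the worst-case noise term of the CAQ-ZO estimator is of order $(1+d/K)\sqrt d\,\sigma^2$ (Theorem 2). Third, we give an on-grid algorithm and, in high dimension, a lower bound for all adaptive randomized algorithms (Theorems 3 and 4). They match up to constants for a common cell width, and up to one logarithm for well-spread unequal widths. Fourth, for a common width we determine how the penalty grows as the samples become rougher (Theorem 5). The upper bounds use a full-precision master iterate and assume no clipping. The hard samples are infinitely differentiable but not $L$-smooth, so they limit extensions of [1] and do not contradict it.

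## 2 Preliminaries

### 2.1 Problem Setup

Let $F(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$, and write $N=f-F$ for the noise. An *instance* has $C^1$ sampled losses with $\nabla F=\mathbb E\nabla f$ and satisfies

$$\nabla F\text{ is }L\text{-Lipschitz},\qquad F(x_0)-\inf F\le D,\qquad \sup_x\mathbb E\|\nabla N(x;\xi)\|^2\le\sigma^2. \tag{1}$$

It has *roughness* at most $\bar L\in[0,\infty]$ if

$$\mathbb E\|\nabla N(x;\xi)-\nabla N(y;\xi)\|^2\le\bar L^2\|x-y\|^2\quad\text{for all }x\ne y.$$

Almost surely $L$-smooth samples, as assumed in [1], have roughness at most $L$. We impose no roughness bound unless one is stated.

Norms are Euclidean for vectors and operator norms for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $c$ and $C$ for sufficiently small and sufficiently large universal constants.

### 2.2 Scalar Codebooks and Shared-Sample Rounds

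A scalar codebook is a product $\mathcal C=\prod_i\mathcal C_i$ of locally finite sets of levels. The quantizer $Q$ acts coordinatewise. It fixes each level and sends a number between two adjacent levels to one of them. Companding quantizers $Q=\phi^{-1}\circ U\circ\phi$, with $U$ uniform of spacing $\Delta$, are examples.

An algorithm knows $\mathcal C$, $x_0$ and the parameters. Each *round* draws a fresh sample $\xi$, and the algorithm evaluates $f(\cdot;\xi)$ exactly at $2K$ adaptively chosen points of $\mathcal C$. Memory, computation and randomization are unrestricted, and the output $\hat x$ may be any point of $\mathbb R^d$. Let $T^\star$ be the least number of rounds with which some algorithm achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance. Define $T^\star_{\bar L}$ likewise for instances of roughness at most $\bar L$.

### 2.3 The One-Grid-Step Benchmark

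Put $H=F\circ\phi^{-1}$, and let $L_z,\sigma_z$ be the constants of (1) in the coordinate $z=\phi(x)$. At a grid point $z$, CAQ-ZO draws independent Rademacher vectors $r_k$ and forms

$$\hat g=\frac1K\sum_{k=1}^K\frac{f(\phi^{-1}(z+\Delta r_k);\xi)-f(\phi^{-1}(z-\Delta r_k);\xi)}{2\Delta}\,r_k. \tag{2}$$

For $L_z$-smooth samples and a small step $\eta$, Theorem 4 of [1] bounds the average of $\mathbb E\|\nabla H(z_t)\|^2$ by a constant times

$$\frac{D}{\eta T}+L_z^2\Delta^2d^3+L_z\eta\Big(1+\frac dK\Big)\sigma_z^2+\frac{d\Delta^2}{\eta^2}.$$

On a fine enough uniform grid this gives the *benchmark rate* $(1+d/K)LD\sigma^2/\epsilon^4$. The bound certifies no accuracy below order $L\Delta d^{3/2}$.

## 3 Grid Values Can Carry More Noise Than the Gradient Variance Shows

Throughout, let

$$\omega(w)=(1+\|w\|^2)^{-1/2},\qquad \pi(w)=\omega(w)\,w.$$

For $\zeta\sim\mathcal N(0,I_n)$, the field $\langle\zeta,\pi(w)\rangle$ is essentially linear noise on the unit ball. Its gradient variance at the origin is $n$. The same codebook values can be produced with much less variance.

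**Theorem 1 (Low-Variance Extension of Linear Noise).** *Let $h\in(0,\infty)^n$ with $\|h\|\le1$. Suppose distinct levels in $\mathcal C_i\cap[-\sqrt{h_i},\sqrt{h_i}]$ are at least $h_i$ apart. There is a $C^\infty$ map $\Phi:\mathbb R^n\to\mathbb R^n$ that equals $\pi$ on $\mathcal C$ and satisfies, everywhere,*

$$\|\Phi\|\lesssim1,\qquad \sum_ih_i\|\nabla\Phi_i\|^2\lesssim1.$$

*If all widths equal $\delta$, then also $\sum_i\|\nabla^2\Phi_i\,e\|^2\lesssim\delta^{-2}$ for every unit vector $e$.*

For a common width $\delta$, the variance drops from $n$ to $O(1/\delta)$. The proof (Appendix B.1) replaces each coordinate by a staircase that is flat at the levels, so only coordinates lying between levels contribute to the gradient. The field is switched off once about $1/\delta$ coordinates are in that position. This region is at distance of order at least $\sqrt\delta$ from the codebook, so the cutoff also costs only $O(1/\delta)$.

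## 4 Multilevel On-Grid Queries

The amplification in Theorem 1 weakens as the probed ball spans more cells. Population smoothness permits probes of radius about $\epsilon/L$. Algorithm 1 uses that whole radius and spreads each coordinate over all the levels it covers. Coordinates with similar widths are probed together, and noisier groups are probed more often. The input $h_i$ is an upper bound on the cell widths of $\mathcal C_i$.

**Algorithm 1 (Multilevel on-grid descent).**

1. Set $R=c\epsilon/L$ and $\tilde h_i=\max\{h_i,R/d\}$. Partition the coordinates into nonempty groups $I_1,\dots,I_G$ by the value of $\lfloor\log_2(\|\tilde h\|_\infty/\tilde h_i)\rfloor$. Put $d_g=|I_g|$ and $\delta_g=\max_{i\in I_g}\tilde h_i$.
2. Set
$$\mu_g=\delta_g+\frac{R}{\sqrt{Gd_g}},\qquad \nu_g=1+\frac{\delta_g\sqrt{d_g}}{\mu_g},\qquad W=\sum_g\nu_g+\frac1K\Big(\sum_g\sqrt{d_g\nu_g}\Big)^2.$$
Take probabilities $\lambda_g\propto\sqrt{d_g\nu_g}$, step $\eta=c\epsilon^2/(LW\sigma^2)$, and $T=\lceil32D/(\eta\epsilon^2)\rceil$.
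3. For $t=0,\dots,T-1$, put $\bar x=Q(x_t)$ and draw one $\xi$. Repeat the following $K$ times independently.
   - Draw $g\sim\lambda$. For $i\in I_g$, let $J_i$ be the smallest interval with endpoints in $\mathcal C_i$ that contains $[\bar x_i-4\mu_g,\bar x_i+4\mu_g]$.
   - For $i\in I_g$, obtain $X_i$ by quantizing an independent uniform point of $J_i$, and set $\psi_i=(X_i-\mathbb EX_i)/\operatorname{Var}X_i$. Elsewhere set $X_i=\bar x_i$ and $\psi_i=0$.
   - Draw an independent copy $X'$ of $X$ for the same group, and form $(f(X;\xi)-f(X';\xi))\,\psi/\lambda_g$.

   Let $\hat g_t$ be the average of these $K$ vectors, and set $x_{t+1}=x_t-\eta\hat g_t$.
4. Return $Q(x_t)$ for a uniformly random $t<T$.

## 5 Theoretical Guarantees and Comparisons

The upper bounds need cells that are not too wide. The lower bounds need cells that are not too narrow, and only near the starting point. All proofs are in Appendix B.

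**Assumption 1 (Unclipped Cells of Bounded Width).** Each $\mathcal C_i$ is unbounded in both directions, and adjacent levels are at most $h_i$ apart.

**Assumption 2 (Locally Separated Levels).** Distinct levels of $\mathcal C_i$ within distance $C_0\sqrt{\epsilon h_i/L}$ of $x_{0,i}$ are at least $h_i>0$ apart. Here $C_0$ is a universal constant, fixed in Appendix B.5.

Assumption 2 allows finite codebooks and arbitrarily fine cells outside the window. We begin with the existing estimator.

**Theorem 2 (CAQ-ZO Error without Sample Smoothness).** *Suppose $f(\phi^{-1}(\cdot);\xi)$ is an instance with constants $L_z,\sigma_z$, and no clipping occurs. The estimator (2) satisfies $\|\mathbb E\hat g-\nabla H(z)\|^2\lesssim L_z^2\Delta^2d$ and*

$$\mathbb E\|\hat g-\nabla H(z)\|^2\lesssim\frac dK\|\nabla H(z)\|^2+\Big(1+\frac dK\Big)\big(L_z^2\Delta^2d+\sqrt d\,\sigma_z^2\big).$$

*For some instance with $H\equiv0$, the left side is at least $c(1+d/K)\sqrt d\,\sigma_z^2$.*

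The factor $\sqrt d$ persists as $K\to\infty$. The next two theorems show how much of it other stencils can remove. Define

$$V(h)=1+\frac dK+\frac L\epsilon\left(\sum_ih_i+\frac1K\Big(\sum_i\sqrt{h_i}\Big)^2\right),\qquad T_0=V(h)\,\frac{LD\sigma^2}{\epsilon^4}.$$

For a common width $\Delta$, we have $V=(1+d/K)(1+L\Delta d/\epsilon)$.

**Theorem 3 (Stationarity with Multilevel Queries).** *Under Assumption 1, let $CL\|h\|\le\epsilon\le\min\{\sigma,\sqrt{LD}\}$. On every instance, Algorithm 1 returns a codeword with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. It uses $T\lesssim G\,T_0$ rounds, where*

$$G\le1+\log_2\min\Big\{d,\ \frac{\max_ih_i}{\min_ih_i}\Big\}.$$

If all coordinates share one compander, we may take every $h_i$ to be its largest cell. Then $G=1$, and the bound involves neither the curvature of $\phi^{-1}$ nor its smallest slope. Both enter the weight-space guarantee of [1, Theorem 5].

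**Theorem 4 (Lower Bound for Every Query Geometry).** *Under Assumption 2, let $L\|h\|\le\epsilon\le c\min\{\sigma,\sqrt{LD}\}$, and suppose*

$$d\ge C\,\frac{LD}{\epsilon^2}\log(KT_0),\qquad \frac{\|h\|_1}{\|h\|_\infty}\ge C\log(KT_0). \tag{3}$$

*For every randomized algorithm with at most $cT_0$ rounds, there is an instance with $C^\infty$ samples on which $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. In particular, $T^\star\ge cT_0$.*

For a common width, the first condition in (3) implies the second. For unequal widths, the sample cost depends on different statistics of the codebook than reconstruction error does. Squared reconstruction error scales with $\sum_ih_i^2$. The sample penalty scales with $\sum_ih_i$ when $K\ge d$, and with $(\sum_i\sqrt{h_i})^2$ when $K=1$.

The penalty is specific to function values. Stochastic gradients evaluated at codewords reach the accuracy of Theorem 3 with $O(LD\sigma^2/\epsilon^4)$ samples (Appendix B.4). Thus, near the resolution limit of a uniform grid, one backward pass is worth order $\sqrt d$ samples observed through forward passes. Since (3) involves only $\log K$, this remains true with very many forward passes per sample.

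**Theorem 5 (Exact Price of Sample Roughness).** *Suppose Assumption 1 holds with all widths $\delta$ and Assumption 2 holds with all widths $\delta/2$, as for a uniform grid of spacing $\delta$. Let $CL\delta\sqrt d\le\epsilon\le c\min\{\sigma,\sqrt{LD}\}$, and assume (3). For every $\bar L\in[L\sigma/\epsilon,\infty]$,*

$$T^\star_{\bar L}\asymp\Big(1+\frac dK\Big)\frac{LD}{\epsilon^4}\left(\sigma^2+\min\Big\{\bar L^2\delta^2d,\ \frac{\sigma^2L\delta d}{\epsilon}\Big\}\right).$$

Taking $\bar L=\infty$ gives the formula in the abstract. Under the same hypotheses, the benchmark rate is attainable if and only if $\epsilon\gtrsim L\delta d$ or $\bar L\lesssim\sigma/(\delta\sqrt d)$. For a uniform grid and unrestricted roughness, the picture is as follows.

| Accuracy | Optimal number of samples |
|---|---|
| $\epsilon\ge L\Delta d$ | $(1+d/K)\,LD\sigma^2\,\epsilon^{-4}$ |
| $CL\Delta\sqrt d\le\epsilon\le L\Delta d$ | $(1+d/K)\,L^2D\sigma^2\Delta d\,\epsilon^{-5}$ |
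| $\epsilon<L\Delta\sqrt d/2$ | an $\epsilon$-stationary codeword need not exist |

The last row follows from a quadratic centered in a cell. At the lower end of the middle row, the CAQ-ZO estimator with a master iterate is itself optimal up to constants (Appendix B.4).

## 6 Conclusion

Aligning queries with the grid removes endpoint rounding, but a statistical cost remains when sampled losses are rough. In high dimension we have determined this cost up to constants for a common cell width, and up to one logarithm for well-spread unequal widths. The results concern scalar codebooks and worst-case noise under a pointwise variance bound. They do not determine the optimal rate for roughness below $L\sigma/\epsilon$, and they make no claim about the noise of a particular network.

## Appendix A. Related Work

The shared-sample oracle, the variance condition and the estimator (2) are those of Shu and Zhu [1]. Their assumptions are local and their analyzed iterate is stored on the grid. Our assumptions are global, and we keep a master iterate, as their synthetic experiments do. Kim [14] proves lower bounds when the gradient *response* is quantized, which is a different restriction.

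For unrestricted queries, Ghadimi and Lan [4] obtained the $d\epsilon^{-4}$ upper bound, and Duchi et al. [5] proved dimension-dependent lower bounds for convex problems. Shamir [6] used concentration of measure to control two-point estimators of nonsmooth losses. That concentration fails on the discrete cube, where Euclidean-Lipschitz functions can fluctuate by order $d^{1/4}$ (see [11]). This classical fact is the closest precursor of the factor $\sqrt d$ in Theorem 2.

The closest lower bounds build on the hidden chains of [7, 8]. Assume a bound $L_0^2$ on the second moment of the sample Lipschitz constants. Zhang et al. [9] then prove that $\Omega(dL_0^2LD/\epsilon^4)$ evaluations are needed on a ball. Xia and Yuan [10] prove $\Omega(dL_0^2\min\{LD,L_0^2\}/\epsilon^4)$ on $\mathbb R^d$, with extensions to larger gaps. Their noise assumption is stronger than ours and they allow sample reuse, so Theorem 4 does not imply their results. Neither bound has a grid term.

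Our proof uses the bounded map $\pi$ from [7], and it separates chain and workspace coordinates as in [10]. Gaussian-perturbed hidden directions, their adaptive posterior, and coupling to a truncated experiment appear in [9]. The martingale estimate is the method of mixtures (see [13]). The grid penalty comes from Theorem 1, and Lemma 1(c) is its converse.

## Appendix B. Mechanism and Main Proof Details

We use the following standard facts; see [12] for the first three.

- **Efron–Stein.** For independent coordinates, $\operatorname{Var}g(X)\le\sum_i\mathbb E\operatorname{Var}(g(X)\mid X_{-i})$.
- **Gaussian concentration.** An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$.
- **Hoeffding.** For $u$ uniform on $\{\pm m^{-1/2}\}^m$ and $\|p\|\le1$, $\Pr(\langle u,p\rangle>t)\le e^{-mt^2/2}$.
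- **Ville.** A nonnegative martingale started at $1$ ever reaches $a$ with probability at most $1/a$.

Direct differentiation gives $\|\nabla\omega\|\le\omega^2$, $\|\nabla^2\omega\|\le2\omega^3$ and $\|\nabla^2\langle u,\pi\rangle\|\le4\|u\|$. The Jacobian $\nabla\pi(w)$ is symmetric, with eigenvalue $\omega^3$ along $w$ and $\omega$ on $w^\perp$.

### B.1 Proof of Theorem 1

**Construction.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. Put $\rho_i=\sqrt{h_i}\ge h_i$, and define

$$e_i(t)=t\,\chi(t/\rho_i),\qquad E_i(t)=t-e_i(t),$$

$$S_i(t)=e_i(t)-\sum_{a\in\mathcal C_i,\ |a|<\rho_i/2}e_i'(a)\,(t-a)\,\chi\Big(\frac{t-a}{h_i}\Big).$$

The summands have disjoint supports inside $[-\rho_i,\rho_i]$, and each support contains no level other than its center. Hence $S_i=e_i$ and $S_i'=0$ on all of $\mathcal C_i$. Moreover,

$$|S_i(t)|\lesssim|t|+h_i,\qquad |S_i^{(k)}|\lesssim h_i^{1-k}\quad(k=1,2,3).$$

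Since $E_i$ vanishes on $[-\rho_i/4,\rho_i/4]$,

$$|E_i(t)|\le|t|,\qquad |E_i'(t)|\lesssim|t|/\rho_i,\qquad |E_i''|\lesssim1/\rho_i.$$

Let $Z(w)=\sum_ih_i^2S_i'(w_i)^2$. The derivative bounds give $\|\nabla Z\|^2\lesssim Z$ and $\|\nabla^2Z\|\lesssim1$. Define

$$\Phi_i(w)=\omega(w)\Big[E_i(w_i)+\chi\big(Z(w)/h_i\big)S_i(w_i)\Big].$$

On $\mathcal C$ we have $Z=0$, so $\Phi=\pi$. Also $\sum_i(E_i^2+S_i^2)\lesssim\|w\|^2+\|h\|^2\le\omega^{-2}$, so $\|\Phi\|\lesssim1$.

**First derivatives.** The $i$th cutoff and its derivatives vanish unless $Z\le h_i$. The product rule gives

$$\sum_ih_i\|\nabla\Phi_i\|^2\lesssim\omega^2\sum_i(E_i^2+S_i^2)+\omega^2\sum_ih_i(E_i')^2+\sum_{i:\,Z\le h_i}h_i(S_i')^2+\omega^2\sum_{i:\,Z\le h_i}\frac Z{h_i}S_i^2.$$

The first and last terms are $O(1)$ by the bound above. The second is $O(\omega^2\|w\|^2)=O(1)$. The third vanishes if $Z=0$. Otherwise it is at most $\sum_ih_i^2(S_i')^2/Z=1$.

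**Second derivatives.** For a unit vector $e$, write $|\Psi|_e^2=\sum_i\|\nabla^2\Psi_i\,e\|^2$. For a scalar function $g$, the product rule gives

$$|g\Psi|_e\le|g|\,|\Psi|_e+2\|\nabla g\|\,\|\nabla\Psi\|_{\rm F}+\|\nabla^2g\,e\|\,\|\Psi\|. \tag{4}$$

For a common width $\delta$, we have $\Phi=\omega E+gS$ with $g=\omega\chi(Z/\delta)$. Here

$$|g|\le\omega,\qquad \|\nabla g\|\lesssim\omega\delta^{-1/2},\qquad \|\nabla^2g\|\lesssim\omega/\delta.$$

On the support of $g$,

$$|S|_e\lesssim1/\delta,\qquad \|\nabla S\|_{\rm F}=\sqrt Z/\delta\le\delta^{-1/2},\qquad \|S\|\lesssim1/\omega.$$

Thus (4) gives $|gS|_e\lesssim1/\delta$. Similarly, the bounds $|E|_e\lesssim\delta^{-1/2}$, $\|\nabla E\|_{\rm F}\lesssim\|w\|\delta^{-1/2}$ and $\|E\|\le\|w\|$ give $|\omega E|_e\lesssim\delta^{-1/2}$. ∎

### B.2 A Variance Inequality for Grid Stencils

**Lemma 1.** *Let $x\in\mathbb R^d$, let $I$ be a set of $k$ coordinates, and let $0<\delta\le\mu$. For $i\in I$, let the $Y_i$ be independent and uniform on intervals $J_i\ni x_i$ of length at most $10\mu$. Let $X_i\in J_i$ be a function of $Y_i$ with $|X_i-Y_i|\le\delta$ and $\operatorname{Var}X_i\ge\mu^2$, and put $\psi_i=(X_i-\mathbb EX_i)/\operatorname{Var}X_i$. Outside $I$, put $X_i=x_i$ and $\psi_i=0$. Write $\nabla_IF$ for the gradient with entries outside $I$ set to zero. For every instance of roughness at most $\bar L\le\infty$:*

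*(a) $\|\mathbb E[F(X)\psi]-\nabla_IF(x)\|\le30L\mu\sqrt k$.*

*(b) $\operatorname{Var}F(X)\lesssim\mu^2\big(\|\nabla F(x)\|^2+L^2\mu^2k\big)$.*

*(c) $\mathbb E_\xi\operatorname{Var}_XN(X;\xi)\lesssim\mu^2\big(\sigma^2+\min\{\sigma^2\delta\sqrt k/\mu,\ \bar L^2\delta^2k\}\big)$.*

*(d) $\|\psi\|^2\le100k/\mu^2$, and $\|\mathbb E[g(X)\psi]\|^2\le\operatorname{Var}g(X)/\mu^2$ for every continuous $g$.*

*Proof.* Write $X^{i\to t}$ for $X$ with coordinate $i$ set to $t$.

(a) With $X_i'$ an independent copy of $X_i$,

$$\operatorname{Cov}(F(X),X_i)=\tfrac12\,\mathbb E\big[(F(X)-F(X^{i\to X_i'}))(X_i-X_i')\big].$$

The difference of values equals $(X_i-X_i')(\partial_iF(X^{i\to x_i})+\theta)$ with $|\theta|\le10L\mu$. The point $X^{i\to x_i}$ is independent of $(X_i,X_i')$. So $\mathbb E[F(X)\psi_i]$ is within $10L\mu$ of $\mathbb E\,\partial_iF(X^{i\to x_i})$, and hence within $20L\mu$ of $\mathbb E\,\partial_iF(X)$. Finally, $\|\mathbb E\nabla F(X)-\nabla F(x)\|\le10L\mu\sqrt k$.

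(b) For any random variable $A$ with values in $J_i$ and any $g\in C^1(J_i)$,

$$\operatorname{Var}g(A)\le\Big(\int_{J_i}|g'|\Big)^2\le100\mu^2\,\mathbb E\,g'(Y_i)^2. \tag{5}$$

Efron–Stein therefore gives, for $g\in C^1(\mathbb R^d)$,

$$\operatorname{Var}g(X)\le200\mu^2\Big(\mathbb E\|\nabla g(X)\|^2+\sum_{i\in I}\mathbb E\big|\partial_ig(X^{i\to Y_i})-\partial_ig(X)\big|^2\Big). \tag{6}$$

Take $g=F$, and use $\|X^{i\to Y_i}-X\|\le\delta$ and $\|X-x\|\le10\mu\sqrt k$.

(c) Taking $g=N(\cdot;\xi)$ in (6) and averaging over $\xi$ gives the bound involving $\bar L$.

For the other bound, we undo the rounding on a random subset of coordinates. Independently for each $i\in I$, let $\tilde X_i=Y_i$ with probability $p$. In all other cases let $\tilde X_i=X_i$. The coordinates of $\tilde X$ are independent, and for $i\in I$ the law of $\tilde X_i$ dominates $p$ times the law of $Y_i$. By (5) and Efron–Stein,

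$$\mathbb E_\xi\operatorname{Var}N(\tilde X;\xi)\le\frac{100\mu^2}{p}\,\mathbb E\|\nabla N(\tilde X;\xi)\|^2\le\frac{100\mu^2\sigma^2}{p}.$$

Integrating $\nabla N$ along the segment from $X$ to $\tilde X$ gives

$$\mathbb E\big(N(X;\xi)-N(\tilde X;\xi)\big)^2\le\sigma^2\,\mathbb E\|X-\tilde X\|^2\le\sigma^2pk\delta^2.$$

Hence $\mathbb E_\xi\operatorname{Var}N(X;\xi)\lesssim\sigma^2(\mu^2/p+pk\delta^2)$. Choose $p=\min\{1,\mu/(\delta\sqrt k)\}$.

(d) The first claim follows from $|\psi_i|\le10/\mu$. The second is Bessel's inequality for the centered orthonormal variables $\psi_i\sqrt{\operatorname{Var}X_i}$. ∎

### B.3 Proof of Theorem 2

Work in the $z$-coordinate, and write $f$ and $N$ for the sampled loss and the noise there. Apply Lemma 1 to all coordinates with $\mu=\delta=\Delta$, taking $J_i=[z_i-\Delta,z_i+\Delta]$ and $X_i$ the endpoint nearer to $Y_i$. Then $X=z+\Delta r$ and $\psi=r/\Delta$.

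Given $\xi$, each summand of (2) has mean $\mathbb E_X[f(X;\xi)\psi]$. Its second moment is at most $d\operatorname{Var}_Xf(X;\xi)/\Delta^2$, because it involves only the odd part of $r\mapsto f(z+\Delta r;\xi)$. Part (a) gives the bias bound. By (d),

$$\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\frac{\mathbb E_\xi\operatorname{Var}_XN}{\Delta^2}+\frac dK\cdot\frac{\mathbb E_\xi\operatorname{Var}_Xf}{\Delta^2}.$$

Parts (b) and (c) complete the upper bound.

For the example, translate $z$ to $0$ and put $R=\Delta\sqrt d$. Take $\Phi$ from Theorem 1 for the grid $d^{-1/2}\mathbb Z^d$, and let

$$f(y;\zeta)=c\,\sigma_zR\,d^{-1/4}\langle\zeta,\Phi(y/R)\rangle,\qquad\zeta\sim\mathcal N(0,I_d).$$

This has mean zero and gradient variance at most $\sigma_z^2$. At the points $y=\pm\Delta r$ it equals $\langle p,y\rangle$, where $p=c\,\sigma_zd^{-1/4}\zeta/\sqrt2$. Thus $\hat g=K^{-1}\sum_kr_kr_k^\top p$, and

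$$\mathbb E\|\hat g\|^2=\Big(1+\frac{d-1}K\Big)\frac{c^2\sigma_z^2\sqrt d}2.\qquad∎$$

### B.4 Proof of Theorem 3

**Parameters.** Choose $C\ge1/c$, so that $\|h\|\le R$. Then $R/d\le\tilde h_i\le R$, and passing from $h$ to $\tilde h$ does not increase the ratio of the extreme widths. This gives the bound on $G$.

Since $\delta_g\le2\tilde h_i$ on $I_g$, we have $\sum_gd_g\mu_g^2\lesssim R^2$. Since $\nu_g\le1+\sqrt G\,d_g\delta_g/R$,

$$W\lesssim G\Big(1+\frac dK\Big)+\frac{\sqrt G}R\left(\sum_i\tilde h_i+\frac1K\Big(\sum_i\sqrt{\tilde h_i}\Big)^2\right)\lesssim G\,V(h).$$

The last step uses $\sum_i\tilde h_i\le\sum_ih_i+R$ and $\sum_i\sqrt{\tilde h_i}\le\sum_i\sqrt{h_i}+\sqrt{dR}$. Hence $T\lesssim GT_0$.

**Moments.** Each $J_i$ has length between $8\mu_g$ and $10\mu_g$. The standard deviation of $X_i$ is therefore at least $8\mu_g/\sqrt{12}-\delta_g\ge\mu_g$, and Lemma 1 applies to each group at $\bar x$.

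Let $v_g=\mathbb E_\xi\operatorname{Var}_Xf(X;\xi)/\mu_g^2$ for the stencil of group $g$. Parts (b) and (c), together with $\|\bar x-x_t\|\le R$ and $LR\le\sigma$, give

$$v_g\lesssim\nu_g\big(\|\nabla F(x_t)\|^2+\sigma^2\big).$$

Given $x_t$ and $\xi$, the $K$ summands are independent. Their common mean is a sum over groups of vectors with disjoint supports. By (d), conditionally on $x_t$,

$$\mathbb E\|\hat g_t\|^2\le\sum_gv_g+\frac{200}K\sum_g\frac{d_gv_g}{\lambda_g}.$$

Combining this with (a), we obtain a universal $C_1$, independent of $c\le1$, such that

$$\|\mathbb E\hat g_t-\nabla F(x_t)\|^2\le C_1L^2R^2,\qquad \mathbb E\|\hat g_t\|^2\le C_1W\big(\|\nabla F(x_t)\|^2+\sigma^2\big). \tag{7}$$

**Descent.** Smoothness and Young's inequality give

$$\mathbb E[F(x_{t+1})\mid x_t]\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2C_1L^2R^2+\frac{L\eta^2}2C_1W\big(\|\nabla F(x_t)\|^2+\sigma^2\big).$$

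For small $c$ we have $L\eta C_1W\le1/2$. Summing over $t$ yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4D}{\eta T}+2C_1(c^2+c)\epsilon^2\le\frac{\epsilon^2}4.$$

After the final rounding, the expected squared gradient is at most $\epsilon^2/2+2L^2R^2\le\epsilon^2$. ∎

The descent step uses only (7). The gradient oracle $\nabla f(Q(x_t);\xi)$ satisfies (7) with $W=1$. On a uniform grid, Theorem 2 shows that the CAQ-ZO estimator at $Q(x_t)$ satisfies it with $W=(1+d/K)\sqrt d$. These are the two comparisons made in Section 5.

### B.5 Proof of Theorem 4

The hard objective has $M$ stages. Stage $j$ has a block $x^j\in\mathbb R^m$ with a hidden unit vector $u_j$. It also has a hidden key $v_j$ in a workspace $w\in\mathbb R^n$ shared by all stages. Finding $v_j$ exposes $u_j$, which opens the next stage.

#### The objective

Fix smooth nondecreasing functions $q$ and $\Lambda$ such that:

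- $q=0$ on $(-\infty,1/8]$ and $q=1$ on $[1/4,\infty)$;
- $\Lambda=0$ on $(-\infty,1/16]$ and $\Lambda'=1$ on $[1/8,\infty)$.

Put $q_0=1$ and, for $1\le j\le M$,

$$y_j=\langle u_j,\pi(x^j)\rangle,\qquad b_j=\langle v_j,\pi(w)\rangle,\qquad q_j=q(y_j),\qquad a_j=q_{j-1}\prod_{i=j}^M(1-q_i).$$

With $A=12+96\|q'\|_\infty$, define

$$P_j=12\big[b_j+q(b_j)(1+y_j)\big],\qquad P=A\sum_j\Lambda(y_j)+\sum_ja_jP_j,$$

$$\bar F=\tfrac12\|w\|^2+\tfrac12\sum_j\|x^j\|^2-P.$$

**Lemma 2 (Gates).** *We have $a_j\ge0$ and $\sum_ja_j\le1$. For constants $|c_j|\le1$, the function $\mathcal A=\sum_jc_ja_j$ satisfies $|\partial\mathcal A/\partial q_i|\le2$, $\|\nabla\mathcal A\|\lesssim1$ and $\|\nabla^2\mathcal A\|\lesssim1$. Consequently, $\sum_j\|\nabla a_j\|^2\lesssim1$ and $\sum_j\|\nabla^2a_j\,e\|^2\lesssim1$ for unit vectors $e$.*

*Proof.* Consider independent trials with success probabilities $q_0,\dots,q_M$. Then $a_j$ is the probability that the last success is at $j-1$, which proves the first claim.

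For $1\le i<k\le M$, put

$$p_i=\prod_{l>i}(1-q_l),\qquad p_{ik}=\prod_{l>i,\ l\ne k}(1-q_l),$$

with $p_M=1$. The function $\mathcal A$ is multilinear in the $q_i$. Trial $i$ matters only if all later trials fail. So $\partial\mathcal A/\partial q_i$ equals $p_i$ times a function of $q_1,\dots,q_{i-1}$ bounded by $2$ in absolute value. It follows that $|\partial^2\mathcal A/\partial q_i\partial q_k|\le2p_{ik}$.

Summing over the positions of the last success, or of the last two successes, gives

$$\sum_iq_ip_i\le1,\qquad \sum_{i<k}q_iq_kp_{ik}\le1.$$

Since $q\ge0$, Taylor's formula gives $(q')^2\le2\|q''\|_\infty\,q$. Hence $\|\nabla q_i\|^2\lesssim q_i$. These gradients lie in different blocks, so $\|\nabla\mathcal A\|^2\lesssim\sum_iq_ip_i^2\le1$. The diagonal blocks of $\nabla^2\mathcal A$ have norm $O(1)$. Its off-diagonal part has squared Frobenius norm $O(\sum_{i<k}q_iq_kp_{ik}^2)=O(1)$.

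Averaging over independent random signs $c_j$ gives the last two claims. ∎

**Lemma 3 (No Early Stationary Point).** *Suppose $1/2\le\|v_j\|\le2$ for all $j$. There is a universal $\ell\ge1$ such that $\bar F$ is $\ell$-smooth and $\bar F(0)-\inf\bar F\le\ell M$. Moreover, $\|\nabla\bar F\|\ge1/2$ wherever $y_M\le1/4$.*

*Proof.* We have $|P_j|\le48$, and $P_j$ has bounded gradient and Hessian. Along a unit direction $e$,

$$\partial_e^2\sum_ja_jP_j=\sum_jP_j\,\partial_e^2a_j+2\sum_j\partial_eP_j\,\partial_ea_j+\sum_ja_j\,\partial_e^2P_j.$$

Lemma 2, with coefficients frozen at the current point, bounds all three sums. The remaining terms of $\bar F$ have bounded block-diagonal Hessians. The gap bound follows from $\bar F(0)=0$ and $P\le A\Lambda(1)M+48$.

For the gradient bound, we first show that

$$\|u\|\ge\tfrac12,\quad\gamma\ge12,\quad\langle u,\pi(x)\rangle\le\tfrac14\quad\Longrightarrow\quad\|x-\gamma\nabla\pi(x)u\|\ge\tfrac12. \tag{8}$$

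If $\|x\|\le1$, the norm is at least $6\cdot2^{-3/2}-1>1$. Otherwise write $u=\alpha x/\|x\|+u_\perp$ with $u_\perp\perp x$. Since $\|\pi(x)\|\ge2^{-1/2}$, we have $\alpha\le\sqrt2/4$, and so $\alpha\le\|u_\perp\|$. The radial component of the vector in (8) is $\|x\|-\gamma\omega^3\alpha$, and its tangential component has length $\gamma\omega\|u_\perp\|$. These two numbers sum to at least $\|x\|>1$, which proves (8).

Now suppose $y_M\le1/4$. The gradient of $\bar F$ in block $i$ is $x^i-(\partial P/\partial y_i)\nabla\pi(x^i)u_i$. If some $y_i$ lies in $[1/8,1/4]$, Lemma 2 gives $\partial P/\partial y_i\ge A-96\|q'\|_\infty=12$, and (8) applies to that block.

Otherwise every $q_i$ is locally constant with value $0$ or $1$, and $q_M=0$. Exactly one gate $a_j$ equals $1$, the others vanish, and $y_j<1/8$. There are two cases.

- If $b_j\le1/4$, apply (8) to the workspace gradient $w-12\big(1+q'(b_j)(1+y_j)\big)\nabla\pi(w)v_j$.
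- If $b_j>1/4$, then $\partial P/\partial y_j=A\Lambda'(y_j)+12\ge12$, and (8) applies to block $j$. ∎

#### The cost of one key

**Lemma 4.** *For $s\in(0,\infty)^n$, put*

$$\Theta=\operatorname{diag}(s),\qquad\Gamma=\max\Big\{\|s\|^2,\ \frac{\|s\|_1^2}{2K}\Big\},\qquad\kappa=\frac{\|s\|_\infty^2}{\|s\|^2},\qquad\tau=\lfloor2^{-18}\Gamma\rfloor.$$

*There is a covariance $\Sigma\preceq\kappa I$ of trace $1$ with the following property. Let $v\sim\mathcal N(0,\Sigma)$, and let $\zeta_1,\dots,\zeta_\tau$ be independent standard Gaussian vectors, independent of $v$. In round $t$, a strategy adaptively chooses $2K$ vectors $p$ in the unit ball and observes $\langle12v+\Theta\zeta_t,p\rangle$. The probability that some chosen vector has $\langle v,p\rangle>1/8$ is at most $(2K\tau+1)\exp(-2^{-11}/\kappa)$.*

*Proof.* Take $\Sigma=\Theta^2/\|s\|^2$ if the first term attains $\Gamma$, and $\Sigma=\Theta/\|s\|_1$ otherwise. Both satisfy $\Sigma\preceq\kappa I$, because $\|s\|^2\le\|s\|_\infty\|s\|_1$. In both cases, any family of at most $2K$ orthonormal vectors satisfies

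$$\sum_l\|\Sigma\Theta^{-1}e_l\|^2\le1/\Gamma. \tag{9}$$

Within each round, apply Gram–Schmidt to the vectors $\Theta p$. The $k$th observation overall is then equivalent to $\langle12\Theta^{-1}v+\zeta_t,e_k\rangle$. Here $e_k$ is determined by the past, and it is either zero or a unit vector orthogonal to the earlier ones of that round. In the latter case, $\langle\zeta_t,e_k\rangle$ is standard Gaussian given $v$ and the past.

The posterior of $v$ is therefore $\mathcal N(m_k,\Sigma_k)$, where

$$\Sigma_k^{-1}=\Sigma^{-1}+144\sum_{l\le k}\Theta^{-1}e_le_l^\top\Theta^{-1}.$$

Given the past, $m_k-m_{k-1}$ has law $\mathcal N(0,\Sigma_{k-1}-\Sigma_k)$. Put $\Omega_k=\Sigma-\Sigma_k$, so that $0\preceq\Omega_k\preceq\kappa I$. The inequality $I-(I+B)^{-1}\preceq B$ for $B\succeq0$ gives $\Omega_k\preceq\Sigma(\Sigma_k^{-1}-\Sigma^{-1})\Sigma$. By (9),

$$\operatorname{tr}\Omega_k\le144\,\tau/\Gamma\le2^{-10}.$$

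For each $\theta\in\mathbb R^n$, the process $\exp(\langle\theta,m_k\rangle-\frac12\theta^\top\Omega_k\theta)$ is a martingale started at $1$. Averaging over $\theta\sim\mathcal N(0,I/\kappa)$ gives the martingale

$$\det(I+\Omega_k/\kappa)^{-1/2}\exp\Big(\tfrac12m_k^\top(\kappa I+\Omega_k)^{-1}m_k\Big)\ \ge\ \exp\Big(\frac{\|m_k\|^2-2\operatorname{tr}\Omega_k}{4\kappa}\Big).$$

By Ville's inequality, $\max_k\|m_k\|\le1/16$ except with probability at most $\exp(-2^{-11}/\kappa)$.

For the $k$th chosen vector $p$, the variable $\langle v-m_{k-1},p\rangle$ is conditionally centered Gaussian with variance at most $\kappa$. It exceeds $1/16$ with probability at most $\exp(-2^{-9}/\kappa)$. A union bound finishes the proof. ∎

#### The sampled losses

Set

$$R=\frac{4\ell\epsilon}L,\qquad M=\Big\lfloor\frac{LD}{16\ell^2\epsilon^2}\Big\rfloor,\qquad n=\lceil d/2\rceil,\qquad m=\Big\lfloor\frac{d-n}M\Big\rfloor.$$

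Work in the coordinates $(x-x_0)/R$. Use the $n$ coordinates with the largest $h_i$ as the workspace. Take the $M$ blocks from the rest, and ignore unused coordinates.

With $C_0=2\sqrt\ell$, the rescaled workspace codebook satisfies the hypotheses of Theorem 1 for the widths $\bar h_i=h_i/R$. Let $\Phi$ be the resulting map. Put $\beta=c_1\sigma/\epsilon$ for a small universal $c_1$, and put $\vartheta=1$. (Appendix B.6 uses smaller $\vartheta$.) Define

$$\Psi_i=\beta\Big(n^{-1/2}\pi_i+\vartheta\sqrt{\bar h_i}\,\Phi_i\Big),\qquad s_i=\beta\Big(n^{-1/2}+\vartheta\sqrt{\bar h_i}\Big).$$

By Theorem 1, $\|\Psi\|+\|\nabla\Psi\|_{\rm F}\lesssim\beta$ everywhere, and $\Psi=\Theta\pi$ on the codebook.

A sample $\xi$ consists of independent standard Gaussian vectors $\zeta^1,\dots,\zeta^M\in\mathbb R^n$. Let

$$\bar f=\bar F-\sum_ja_j\langle\zeta^j,\Psi(w)\rangle,\qquad f(x;\xi)=4\epsilon R\,\bar f\big((x-x_0)/R;\xi\big).$$

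Suppose all keys have norm in $[1/2,2]$. By Lemma 3, $F$ is $L$-smooth, has gap at most $D$, and has gradient norm at least $2\epsilon$ wherever $y_M\le1/4$. By Lemma 2, the gradient variance is

$$16\epsilon^2\sum_j\big(a_j^2\|\nabla\Psi\|_{\rm F}^2+\|\nabla a_j\|^2\|\Psi\|^2\big)\lesssim c_1^2\sigma^2.$$

So $f$ is an instance when $c_1$ is small.

Take $\Gamma,\kappa,\tau,\Sigma$ from Lemma 4 for this $s$. The workspace carries at least half of both $\sum_ih_i$ and $\sum_i\sqrt{h_i}$. Hence

$$\Gamma\asymp\frac{\sigma^2}{\epsilon^2}V(\vartheta^2h),\qquad \kappa\le\frac{2(1/n+\vartheta^2\|\bar h\|_\infty)}{1+\vartheta^2\|\bar h\|_1}\le\frac{4\|h\|_\infty}{\|h\|_1}, \tag{10}$$

where the norms of $\bar h$ are taken over the workspace. The upper bound on $\epsilon$ ensures $M,\tau\ge1$. For $\vartheta=1$ we therefore have $M\tau\asymp T_0$.

#### Accumulating the stages

Draw all hidden vectors independently, with $v_j\sim\mathcal N(0,\Sigma)$ and $u_j$ uniform on $\{\pm m^{-1/2}\}^m$. Fix an algorithm with at most $M\tau$ rounds. Pad it to $M\tau$ rounds, extend its rules arbitrarily to all transcripts, and split the rounds into $M$ epochs of length $\tau$.

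In the *truncated run*, queries in epoch $j$ are answered by the formula for $\bar f$ with two changes:

- $\Lambda(y_i)$ and $q_i$ are replaced by zero for all $i\ge j$;
- $q(b_j)$ is replaced by zero.

All gates beyond $a_j$ then vanish. Because queries are codewords, the stage-$j$ term is

$$-q_{j-1}\,\langle12v_j+\Theta\zeta^j,\pi(w)\rangle.$$

The factor $q_{j-1}$ and all other terms involve only $u_i,v_i,\zeta^i$ with $i<j$. We bound three events in the truncated run.

1. *For some $j$, a query in epoch $j$ has $b_j>1/8$.* Condition on the algorithm's seed and on all hidden vectors and noises with index below $j$. This fixes the earlier epochs and makes epoch $j$ a strategy of the kind in Lemma 4. The total probability is at most $M(2K\tau+1)\exp(-2^{-11}/\kappa)$.

2. *For some $i$, a query in epochs $1,\dots,i$ has $y_i>1/16$, or the output has $y_M>1/16$.* The run through epoch $i$ is independent of $u_i$. By Hoeffding's inequality, the probability is at most $M(2KM\tau+1)e^{-m/512}$.

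3. *Some key has norm outside $[1/2,2]$.* The norm $\|v_j\|$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector and has second moment $1$. By (3) and (10), $\kappa\le1/4$, so its mean lies in $[\sqrt3/2,1]$. The probability is at most $2Me^{-1/(18\kappa)}$.

We have $M\le M\tau\lesssim T_0$. By (3) and (10), both $m$ and $1/\kappa$ exceed any prescribed multiple of $\log(KT_0)$ once $C$ is large. The three probabilities therefore sum to at most $1/2$.

If none of the events occurs, every truncated answer equals the true answer. By induction the true run coincides with the truncated run, and its output has $y_M\le1/16$. Averaging over the hidden vectors gives a fixed choice, with admissible key norms, for which the true output has $y_M\le1/16$ with probability at least $1/2$. On that event $\|\nabla F(\hat x)\|\ge2\epsilon$. ∎

### B.6 Proof of Theorem 5

**Upper bound.** Algorithm 1 has one group. If $\delta<R/d$, then $\nu_1\le2$ and it attains the benchmark rate. Otherwise $\delta_1=\delta$, and Lemma 1(c) lets us replace $\nu_1$ by

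$$1+\min\Big\{\frac{\delta d}R,\ \frac{\bar L^2\delta^2d}{\sigma^2}\Big\}$$

in the algorithm and in (7). The descent argument gives the claimed bound.

**Lower bound.** Use the construction of Appendix B.5 with common width $\delta/2$ and

$$\vartheta^2=\min\Big\{1,\ \frac{\bar L^2\epsilon\delta}{L\sigma^2}\Big\}.$$

We must check the roughness. The second-derivative bound of Theorem 1 and the bound $|\pi|_e\le4\sqrt n$ give $|\Psi|_e^2\lesssim\beta^2(1+\vartheta^2R/\delta)$. By (4) and Lemma 2, for every unit vector $e$,

$$\mathbb E\|\nabla^2(\bar f-\bar F)\,e\|^2=\sum_j|a_j\Psi|_e^2\lesssim\beta^2\Big(1+\frac{\vartheta^2R}\delta\Big).$$

Rescaling multiplies Hessians by $L/\ell$. Integrating along segments shows that the squared roughness of $f$ is at most a constant times

$$c_1^2\Big(\frac{L^2\sigma^2}{\epsilon^2}+\frac{\vartheta^2L\sigma^2}{\epsilon\delta}\Big)\le2c_1^2\bar L^2.$$

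For small $c_1$, the roughness is therefore at most $\bar L$.

The rest of Appendix B.5 applies unchanged, since $M\tau\lesssim T_0$ for every $\vartheta\le1$. By (10), the number of rounds it rules out is

$$M\tau\asymp\Big(1+\frac dK\Big)\Big(1+\frac{\vartheta^2L\delta d}\epsilon\Big)\frac{LD\sigma^2}{\epsilon^4}.$$

Finally, $\sigma^2\vartheta^2L\delta d/\epsilon=\min\{\sigma^2L\delta d/\epsilon,\ \bar L^2\delta^2d\}$, which gives the stated expression. ∎
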